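\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Variational Gaussian Processes and the Nystr\"om Method:\\ Beyond Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, the mean of a variational Gaussian process (GP) approximation is a Nystr\"om kernel ridge estimator. We determine what becomes of this identity for log-concave likelihoods, with any Gaussian prior on a separable Banach space and any linear features. For a class of likelihoods that includes logistic and Poisson regression, the variational mean is exactly a Nystr\"om estimator with offsets. Each offset is at most a constant times a predictive variance, and the constant is sharp and free of dimension. For additive log-concave noise we give a necessary and sufficient condition for the identity to hold without offsets. When the noise is independent, the condition is that every observation correlated with the features has Gaussian noise.
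\end{abstract}

\section{Introduction}

Gaussian processes (GPs) and kernel methods give two routes to the same prediction. If the noise is Gaussian, the posterior mean of a GP is a kernel ridge regression (KRR) estimator \citep{KW70}. Both cost $O(N^3)$ operations for $N$ observations, and both have a standard approximation built from $M\ll N$ features: variational inference \citep{Titsias09} and the Nystr\"om method \citep{WS01}.

\citet[Theorem 1]{WW22} proved that the two approximations also agree. Take a GP with continuous paths, observed pointwise in independent Gaussian noise, and features given by signed measures. Then the optimal variational mean is the Nystr\"om KRR estimator on the subspace associated with the features.

Their proof compares two closed-form expressions. Variational GPs are often used for classification, counts and robust regression, where neither expression is available. Both estimators are still well defined there, and this paper asks how they are related.

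\medskip\noindent
\textbf{Contributions:} We prove two theorems, each of which contains the theorem of Wild and Wynne.

Theorem~\ref{thm:offset} treats negative log-likelihoods with $|\ell'''|\le\kappa\ell''$. It shows that the variational mean is a Nystr\"om estimator for the same loss, with the $n$-th prediction offset by at most $\kappa v_n/2$. For the usual variational family, $v_n$ is the variance of that prediction. The constant is attained, and Gaussian noise is the case $\kappa=0$.

Theorem~\ref{thm:iff} identifies the log-concave noise distributions for which the two estimators coincide. It applies to each fixed choice of prior, observation functionals and features, and it assumes neither smoothness nor independence of the noise. One consequence is a converse to the correspondence of Kimeldorf and Wahba.

\medskip\noindent
\textbf{Existing work:} \citet{WKS21} studied the equivalence for inducing points. \citet{Xun26} works with arbitrary feature spans in a Hilbert space and splits the optimal divergence, up to sharp constants, into a spectral term and the excess ridge objective. Like \citet{WW22}, both assume Gaussian noise.

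For other likelihoods, the stationarity equations of Gaussian variational inference are due to \citet{OA09} and its convexity to \citet{CB13}. The two sparse families used below appear in \citet{HMG15} and \citet{HMFG15}. \citet{KR24} bound the error of Gaussian variational inference in finite dimension, with the exact posterior as the target. The condition on $\ell'''$ comes from \citet{Bach10}, and our bound on the offsets uses the comparison of certainty equivalents of \citet{Pratt64}.

\citet{Gribonval11} showed that a posterior mean under Gaussian noise solves a penalised least squares problem with a modified penalty. Proposition~\ref{prop:rep} is an elementary statement of the same kind, and Theorem~\ref{thm:iff} decides when the modification can be omitted. \citet{LMP18} give a related scalar characterisation of the normal law through medians.

The proof of Theorem~\ref{thm:iff} reduces it to a nonlocal analogue of the theorem of J\"orgens, Calabi and Pogorelov, by which entire convex solutions of $\det\nabla^2V=1$ are quadratic. From the Evans--Krylov theory we borrow the idea that second derivatives of solutions of concave equations are subsolutions \citep[Chapter 6]{CC95}. Our argument uses martingales and does not invoke these results.

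\section{Gaussian Random Elements and Log-Concave Likelihoods}\label{sec:GRE}

Let $E$ be a separable Banach space with dual $E^*$ and pairing $(\cdot,\cdot)_E$. Let $F\sim\calN(0,C)$ be a Gaussian random element in $E$ with law $P$ and covariance operator $C\colon E^*\to E$. Its Cameron--Martin space $H$ contains $C(E^*)$, and $\langle CT,CT'\rangle_H=(CT,T')_E$. If $F$ is a GP with continuous paths and kernel $k$, then $H$ is the reproducing kernel Hilbert space of $k$. For finite lists $T,T'$ of functionals, $C_{TT'}$ is the matrix with entries $(CT_i,T'_j)_E$.

The data depend on $F$ through $D_1,\dots,D_N\in E^*$, and we write $Df=((f,D_n)_E)_{n\le N}$. Call a function on $\R^N$ \emph{exponentially bounded} if its norm is at most $Ke^{K|z|}$ for some $K$. Call $W\colon\R^N\to\R$ \emph{admissible} if it is convex and exponentially bounded. We consider likelihoods
\[
p(y|f)\propto\exp\big(-W(Df)\big),
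\]
where $W$ is admissible and depends on the data $y$. Since $W$ has an affine minorant, the posterior $P^{F|Y=y}$ is well defined. Two cases will be used.
\begin{enumerate}
\item \emph{Factorised likelihoods.} Here $W(z)=\sum_n\ell_n(z_n)$.
\item \emph{Additive noise.} Here $Y=DF+\epsilon$, where $\epsilon$ is independent of $F$ and $-\epsilon$ has density $e^{-V}$ with $V$ admissible. Then $W(z)=V(z-y)$.
\end{enumerate}

\section{Variational Inference with Log-Concave Likelihoods}\label{sec:VI}

\textbf{Variational families:} Fix features $L_1,\dots,L_M\in E^*$. After discarding redundant features we may assume that $C_{LL}$ is invertible. Let $P^L$ be the prior law of $LF$. A law $Q^L\ll P^L$ on $\R^M$ defines a measure $Q$ on $E$ by $dQ/dP=(dQ^L/dP^L)\circ L$.

In the \emph{Gaussian family}, which is the one used by \citet{WW22}, $Q^L$ is any nondegenerate Gaussian. In the \emph{free-form family}, $Q^L$ is any law with finite Kullback--Leibler divergence $KL(Q^L,P^L)$. Every result below holds for both families. We write $Q^*$ for the minimiser of $KL(Q,P^{F|Y=y})$ in the chosen family and $m_{Q^*}\in E$ for its mean.

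\medskip\noindent
\textbf{Coordinates:} Put
\[
\calM=\operatorname{span}\{CL_1,\dots,CL_M\},\qquad
\Phi=C_{DL}C_{LL}^{-1/2},\qquad R=C_{DD}-\Phi\Phi^\top .
\]
The elements $e_m=\sum_j(C_{LL}^{-1/2})_{mj}CL_j$ form an orthonormal basis of $\calM\subset H$. Thus $f=\sum_ma_me_m$ has $\|f\|_H=|a|$ and $Df=\Phi a$.

Under $P$, the vector $U=C_{LL}^{-1/2}LF$ has the standard Gaussian law $\gamma$ and is independent of the centred element $F^\perp=F-\sum_mU_me_m$. Passing from $P$ to $Q$ changes only the law of $U$. So under $Q$,
\begin{equation}\label{eq:coords}
m_Q=\sum_m\Ex_Q[U_m]e_m,\qquad DF=\Phi U+\rho,
\end{equation}
where $\rho\sim\calN(0,R)$ is independent of $U$.

\medskip\noindent
\textbf{Optimisation:} We first optimise over everything except the mean. Define
\begin{equation}\label{eq:sharp}
W^\sharp(z)=\inf_q\Big\{\Ex\,W(z+\Phi h+\rho)+KL(q,\gamma)\Big\},
\end{equation}
where $h\sim q$ is independent of $\rho$. The infimum is over centred nondegenerate Gaussian laws for the Gaussian family, and over all centred laws for the free-form family.

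\begin{proposition}\label{prop:rep}
If $W$ is admissible, then so is $W^\sharp$. The measure $Q^*$ exists and is unique, and
\[
m_{Q^*}=\argmin_{f\in\calM}\ W^\sharp(Df)+\tfrac12\|f\|_H^2 .
\]
\end{proposition}

The proof is in Section~\ref{sup:VI} of the Supplement.

\section{The Variational Mean and the Nystr\"om Method}\label{sec:Nys}

The Nystr\"om estimator associated with the likelihood and the features is
\begin{equation}\label{eq:nys}
\widehat f=\argmin_{f\in\calM}\ W(Df)+\tfrac12\|f\|_H^2 .
\end{equation}
For point evaluations $D_n$ and $W(z)=|z-y|^2/(2\sigma^2)$, this is Nystr\"om KRR with regularisation parameter $\lambda=\sigma^2/N$. In that case the theorem of \citet{WW22} states that $m_{Q^*}=\widehat f$.

\subsection{An Exact Identity with Offsets}\label{sec:offset}

Let $v_n$ be the smallest number such that
\[
\Ex_{Q^*}\exp\big(t(F-m_{Q^*},D_n)_E\big)\le e^{t^2v_n/2}\qquad\text{for all }t\in\R .
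\]
For the Gaussian family, $v_n$ is simply the variance of $(F,D_n)_E$ under $Q^*$.

\begin{theorem}\label{thm:offset}
Let $W(z)=\sum_n\ell_n(z_n)$, where each $\ell_n\in C^3(\R)$ satisfies $\ell_n''\ge\alpha$ and $|\ell_n'''|\le\kappa\ell_n''$ for some $\alpha,\kappa\ge0$. Then there are offsets $s_n$ with
\begin{equation}\label{eq:sbound}
|s_n|\le\tfrac12\kappa v_n
\end{equation}
such that
\begin{equation}\label{eq:offset}
m_{Q^*}=\argmin_{f\in\calM}\ \sum_{n=1}^N\ell_n\big((f,D_n)_E+s_n\big)+\tfrac12\|f\|_H^2 .
\end{equation}
The factor $\frac12$ in \eqref{eq:sbound} cannot be reduced. Moreover,
\begin{equation}\label{eq:vbound}
v_n\le R_{nn}+C_{D_nL}\big(C_{LL}+\alpha C_{LD}C_{DL}\big)^{-1}C_{LD_n}\le(CD_n,D_n)_E .
\end{equation}
\end{theorem}

Gaussian noise has $\kappa=0$, so the offsets vanish. Logistic regression has $\kappa=1$, as do Poisson, negative binomial and gamma regression with logarithmic link. For additive noise, \eqref{eq:offset} says that the variational mean for the data $y$ is the Nystr\"om estimator for the data $y-s$.

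The offsets depend on the data. The middle term of \eqref{eq:vbound} involves the likelihood only through $\alpha$, and it equals the variational variance under Gaussian noise of variance $1/\alpha$.

\begin{corollary}\label{cor:forward}
In Theorem~\ref{thm:offset}, suppose also that $\ell_n''\le\beta$ for some $\beta>0$, and put
\[
g_n=\Ex_{Q^*}\big[\ell_n'((F,D_n)_E)\big]-\ell_n'\big((\widehat f,D_n)_E\big).
\]
Then
\[
2\|m_{Q^*}-\widehat f\|_H^2+\alpha\,|D(m_{Q^*}-\widehat f)|^2+\frac1\beta\sum_{n=1}^Ng_n^2\ \le\ \frac{\beta\kappa^2}{4}\sum_{n=1}^Nv_n^2 .
\]
\end{corollary}

If $\alpha>0$ and every $v_n$ is at most $v$, the root mean square difference between the two fits is at most $\frac\kappa2\sqrt{\beta/\alpha}\;v$. It has the order of a predictive variance, whereas the width of a credible interval has the order of a standard deviation. Error bounds for $\widehat f$ therefore pass to $m_{Q^*}$ with an explicit second-order term.

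As an example, take logistic classification, where $\kappa=1$ and $\beta=1/4$. Then $g_n$ is the difference between the variational class probability $p_n^*$ and the class probability $\widehat p_n$ of Nystr\"om kernel logistic regression. For every prior, set of features and set of labels,
\[
\sum_n(p_n^*-\widehat p_n)^2\le\frac1{64}\sum_nv_n^2,\qquad
\|m_{Q^*}-\widehat f\|_H^2\le\frac1{32}\sum_nv_n^2 .
\]
Theorem~\ref{thm:offset} and Corollary~\ref{cor:forward} are proved in Section~\ref{sup:offset} of the Supplement.

\subsection{When the Two Estimators Coincide}\label{sec:iff}

Nonzero offsets need not change the estimator. There are $N$ offsets and only $M$ coefficients, so their effects could cancel for a suitable choice of features. The next theorem says exactly when the identity survives under additive noise.

\begin{theorem}\label{thm:iff}
Fix $C$, $D$, $L$ and one of the two variational families. Consider additive noise with an admissible $V$. The following are equivalent.
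\begin{enumerate}
\item[(i)] $m_{Q^*}=\widehat f$ for Lebesgue almost every $y\in\R^N$.
\item[(ii)] $m_{Q^*}=\widehat f$ for every $y\in\R^N$.
\item[(iii)] For every $w\in\ran C_{DL}$, the derivative of $V$ in the direction $w$ exists and is an affine function on $\R^N$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Consider additive noise with an admissible $V$.
\begin{enumerate}
\item Suppose $\epsilon_1,\dots,\epsilon_N$ are independent. Then $m_{Q^*}=\widehat f$ for all $y$ if and only if $\epsilon_n$ is Gaussian for every $n$ with $C_{LD_n}\ne0$.
\item Suppose $C_{DD}$ is invertible. Then the exact posterior mean minimises $V(Df-y)+\frac12\|f\|_H^2$ over $H$ for all $y$ if and only if $\epsilon$ is Gaussian.
\end{enumerate}
\end{corollary}

Condition (iii) does not mention the variational family, so the identity holds for both families or for neither. It allows some dependent non-Gaussian noise, such as $V(z)=|z|^2/(2\sigma^2)+V_0(\pi z)$, where $V_0$ is admissible and $\pi$ is the orthogonal projection onto $\ker C_{LD}$.

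Convexity of $V$ cannot be dropped from the theorem. Take $E=\R^3$, $C=I$, the coordinates as $D$, the single feature $D_1$, and
\[
V(z)=\tfrac12(z_1+z_2z_3)^2+\tfrac12(z_2^2+z_3^2)+\text{const}.
\]
The derivative $z_1+z_2z_3$ is not affine. However, averaging over $\rho=(0,\rho_2,\rho_3)$ leaves it unchanged, so both estimators have first coordinate $(y_1-y_2y_3)/2$ and the others zero.

The proofs are in Section~\ref{sup:iff} of the Supplement. The substantial implication is (ii)$\Rightarrow$(iii). Condition (ii) forces $V^\sharp-V$ to be constant along $\ran\Phi$. We then run a Markov chain whose steps are the minimisers in \eqref{eq:sharp}. The precision matrix of a step is a submartingale, and we show that it is bounded and has a deterministic limit. This bounds the curvature of $V$ from above. A supermartingale then shows that the bound is attained everywhere.

\section{Conclusion}

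For log-concave additive noise, the identity between the variational mean and the Nystr\"om estimator holds exactly when the noise has an affine score along the features. For several standard non-Gaussian likelihoods it holds after offsets of the size of a predictive variance, and this lets error bounds pass between the two methods. We have not characterised the identity for noise that is not log-concave. Probit and Laplace likelihoods are covered by Proposition~\ref{prop:rep}, but they do not satisfy the hypothesis of Theorem~\ref{thm:offset}.

\begin{thebibliography}{99}\small
\bibitem[Bach(2010)]{Bach10} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem[Brascamp and Lieb(1976)]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.
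\bibitem[Caffarelli and Cabr\'e(1995)]{CC95} L.~A. Caffarelli and X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.
\bibitem[Challis and Barber(2013)]{CB13} E.~Challis and D.~Barber. Gaussian Kullback--Leibler approximate inference. \emph{Journal of Machine Learning Research}, 14, 2013.
\bibitem[Gribonval(2011)]{Gribonval11} R.~Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Transactions on Signal Processing}, 59, 2011.
\bibitem[Hensman et~al.(2015a)]{HMG15} J.~Hensman, A.~G. de~G. Matthews and Z.~Ghahramani. Scalable variational Gaussian process classification. \emph{AISTATS}, 2015.
\bibitem[Hensman et~al.(2015b)]{HMFG15} J.~Hensman, A.~G. de~G. Matthews, M.~Filippone and Z.~Ghahramani. MCMC for variationally sparse Gaussian processes. \emph{NeurIPS}, 2015.
\bibitem[Katsevich and Rigollet(2024)]{KR24} A.~Katsevich and P.~Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Annals of Statistics}, 52, 2024.
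\bibitem[Kimeldorf and Wahba(1970)]{KW70} G.~S. Kimeldorf and G.~Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem[Letac et~al.(2018)]{LMP18} G.~Letac, L.~Mattner and M.~Piccioni. The median of an exponential family and the normal law. \emph{Statistics \& Probability Letters}, 133, 2018.
\bibitem[McCann(1997)]{McCann97} R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 1997.
\bibitem[Opper and Archambeau(2009)]{OA09} M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited. \emph{Neural Computation}, 21, 2009.
\bibitem[Pratt(1964)]{Pratt64} J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32, 1964.
\bibitem[Titsias(2009)]{Titsias09} M.~Titsias. Variational learning of inducing variables in sparse Gaussian processes. \emph{AISTATS}, 2009.
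\bibitem[Wild et~al.(2021)]{WKS21} V.~Wild, M.~Kanagawa and D.~Sejdinovic. Connections and equivalences between the Nystr\"om method and sparse variational Gaussian processes. arXiv:2106.01121, 2021.
\bibitem[Wild and Wynne(2022)]{WW22} V.~Wild and G.~Wynne. Variational Gaussian processes: a functional analysis view. \emph{AISTATS}, 2022.
\bibitem[Williams and Seeger(2001)]{WS01} C.~K.~I. Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{Advances in Neural Information Processing Systems 13}, 2001.
\bibitem[Xun(2026)]{Xun26} H.~Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.
\end{thebibliography}

\newpage
\begin{center}\textbf{\Large Supplement}\end{center}

\section{Proofs of Section~\ref{sec:VI}: Variational Inference with Log-Concave Likelihoods}\label{sup:VI}

Let $\xi\sim\gamma$ be independent of everything else. For a function $f$ on $\R^N$ put
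\[
Sf(z)=\Ex f(z+\rho),\qquad G_tf(z)=\Ex f(z+\sqrt t\,\Phi\xi).
\]
These operators commute, and $G_sG_t=G_{s+t}$. They preserve order, convexity and exponential boundedness, and they increase convex functions. The subgradients of an admissible function are exponentially bounded, which justifies the differentiations under expectations below.

A \emph{slice} is a set $z+\ran\Phi$. We write $\partial f(z)$ and $\partial^2f(z)$ for the gradient and Hessian at $a=0$ of $a\mapsto f(z+\Phi a)$. Set
\[
\psi_z(h)=SW(z+\Phi h)+\tfrac12|h|^2 .
\]
With $\Ent$ denoting differential entropy, the objective in \eqref{eq:sharp} equals
\begin{equation}\label{eq:free}
\Ex\psi_z(h)-\Ent(q)+\tfrac M2\log2\pi .
\end{equation}

We use two published results.
\begin{itemize}
\item If $B\succ0$ and $\psi(h)-\frac12h^\top Bh$ is convex, then the density proportional to $e^{-\psi}$ has covariance at most $B^{-1}$ \citep{BL76}.
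\item Let $(h_0,h_1)$ be the optimal coupling, for quadratic cost, of two laws with finite divergence from $\gamma$. Then the divergence of the law of $(1-t)h_0+th_1$ from $\gamma$ is convex in $t\in[0,1]$ \citep{McCann97}. For centred nondegenerate Gaussians, this coupling is $h_1=Bh_0$ with $B\succ0$.
\end{itemize}

\begin{lemma}\label{lem:inner}
Let $W$ be admissible. For each $z$, the infimum in \eqref{eq:sharp} has a unique minimiser $q_z$, which depends measurably on $z$. Let $\Sigma(z)\succ0$ be its covariance and $\Lambda(z)=\Sigma(z)^{-1}$, and let $h\sim q_z$.
\begin{enumerate}
\item $SW\le W^\sharp\le G_1SW$. The function $W^\sharp$ is convex, and it is smooth on each slice.
\item $\Ex\nabla\psi_z(h)=\partial W^\sharp(z)$ and $\Ex[\nabla\psi_z(h)h^\top]=I$.
\item $I+\partial^2W^\sharp(z)\preceq\Lambda(z)$.
\item If $\alpha\ge0$ and $W-\frac\alpha2|\cdot|^2$ is convex, then
$\log\Ex e^{\theta\cdot h}\le\frac12\theta^\top(I+\alpha\Phi^\top\Phi)^{-1}\theta$ for all $\theta\in\R^M$.
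\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Existence and smoothness for the free-form family.} Let $\Psi(\theta)=\log\int e^{\theta\cdot h-\psi_z(h)}dh$. This function is finite, smooth and superlinear. Its Hessian is the positive definite covariance of the tilted law $p_\theta\propto e^{\theta\cdot h-\psi_z(h)}$. Hence $\nabla\Psi$, which maps $\theta$ to the mean of $p_\theta$, is a diffeomorphism of $\R^M$. Every law $q$ with mean $a=\nabla\Psi(\theta)$ satisfies
\[
\Ex_q\psi_z-\Ent(q)=KL(q,p_\theta)+\theta\cdot a-\Psi(\theta).
\]
So $q_z$ is the unique centred $p_\theta$, and
\[
W^\sharp(z+\Phi a)+\tfrac12|a|^2=\Psi^*(a)+\tfrac M2\log2\pi,
\]
where $\Psi^*$ is the Legendre transform. This gives smoothness on slices, and statement 3 with equality. Under the hypothesis of statement 4, the Brascamp--Lieb inequality gives $\nabla^2\Psi\preceq(I+\alpha\Phi^\top\Phi)^{-1}$ everywhere. Statement 4 follows by Taylor's formula.

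\emph{Existence and smoothness for the Gaussian family.} Write $h=B\xi$ with $B\succ0$. At the point $z+\Phi a$ the objective is
\[
\Ex\,SW(z+\Phi a+\Phi B\xi)+\tfrac12\tr B^2-\log\det B-\tfrac M2 .
\]
Differentiating the Gaussian density shows that this is smooth in $(a,B)$. It is strongly convex in $B$, and it tends to infinity as $B$ becomes singular or unbounded. So it has a unique minimiser, which is smooth in $a$ by the implicit function theorem.

In both families, the parameter ($\theta$ or $B$) of $q_z$ is the unique minimiser of a convex function that depends continuously on $z$. It is therefore continuous in $z$.

\emph{Statement 1.} The lower bound is Jensen's inequality, and the upper bound comes from taking $q=\gamma$. For convexity, couple $q_{z_0}$ and $q_{z_1}$ optimally, and use the law of $(1-t)h_0+th_1$ as a competitor at $(1-t)z_0+tz_1$. Both terms in \eqref{eq:sharp} are convex in $t$.

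\emph{Statement 2.} For $h\sim q_z$,
\begin{equation}\label{eq:touch}
W^\sharp(z+\Phi a)\le\Ex\,SW(z+\Phi a+\Phi h)+KL(q_z,\gamma),
\end{equation}
with equality at $a=0$. The gradients at $0$ therefore agree, which is the first identity. Here $\nabla\psi_z(h)$ exists almost surely because $q_z$ has a density.

For any matrix $B$ and small $t$, the law of $(I+tB)h$ is a competitor, and its entropy is $\Ent(q_z)+\log\det(I+tB)$. Differentiating \eqref{eq:free} at $t=0$ gives $\Ex[\nabla\psi_z(h)\cdot Bh]=\tr B$, which is the second identity.

\emph{Statements 3 and 4 for the Gaussian family.} By Gaussian integration by parts and statement 2, the Hessian at $a=0$ of the right side of \eqref{eq:touch} is
\[
\Ex\big[(\nabla\psi_z(h)-h)h^\top\big]\Lambda(z)=\Lambda(z)-I .
\]
It dominates the Hessian of the left side, which gives statement 3. Under the hypothesis of statement 4 it also dominates $\alpha\Phi^\top\Phi$, which gives statement 4.
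\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Admissibility of $W^\sharp$ follows from Lemma~\ref{lem:inner}(1). Under $Q$, write $U=a+h$ with $a=\Ex_QU$, and let $q$ be the law of $h$. By Bayes' formula and \eqref{eq:coords},
\[
KL(Q,P^{F|Y=y})=\Ex\,W(\Phi a+\Phi h+\rho)+KL(q,\gamma)+\tfrac12|a|^2+\text{const}.
\]
For fixed $a$, the unique minimiser is $q_{\Phi a}$. What remains is the strongly convex function $W^\sharp(\Phi a)+\frac12|a|^2$, which has a unique minimiser.
\end{proof}

\section{Proofs of Section~\ref{sec:offset}: An Exact Identity with Offsets}\label{sup:offset}

Let $a^*$ and $\widehat a$ be the coefficient vectors of $m_{Q^*}$ and $\widehat f$ in the basis $(e_m)$.

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
Gronwall's inequality gives $\ell_n''(t)\le\ell_n''(0)e^{\kappa|t|}$, so $W$ is admissible. Put $\mu=\Phi a^*$. Under $Q^*$ we have $DF=\mu+X$, where $X=\Phi h+\rho$ and $h\sim q_\mu$. Lemma~\ref{lem:inner}(4) gives
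\[
v_n\le\big(R+\Phi(I+\alpha\Phi^\top\Phi)^{-1}\Phi^\top\big)_{nn}\le(R+\Phi\Phi^\top)_{nn},
\]
which is \eqref{eq:vbound}. Proposition~\ref{prop:rep} and Lemma~\ref{lem:inner}(2) give
\begin{equation}\label{eq:stat}
a^*+\Phi^\top\Ex\nabla W(\mu+X)=0 .
\end{equation}

Fix $n$ and let $g=\ell_n'(\mu_n+\cdot)$. We look for $s_n$ with $g(s_n)=\Ex g(X_n)$. If $\kappa=0$, then $g$ is affine and $s_n=0$ works. If $\kappa>0$, consider the functions $r\mapsto g(\pm\kappa^{-1}\log r)$ on $(0,\infty)$. Their second derivatives are
\[
(\kappa r)^{-2}\,(g''\mp\kappa g')(\pm\kappa^{-1}\log r),
\]
so the first is concave and the second is convex. Apply Jensen's inequality with $r=e^{\pm\kappa X_n}$. Since $g$ is nondecreasing,
\[
g(-\tfrac12\kappa v_n)\le g\big(-\kappa^{-1}\log\Ex e^{-\kappa X_n}\big)\le\Ex g(X_n)\le g\big(\kappa^{-1}\log\Ex e^{\kappa X_n}\big)\le g(\tfrac12\kappa v_n).
\]
The intermediate value theorem gives $s_n$ satisfying \eqref{eq:sbound}. Now \eqref{eq:stat} reads
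\begin{equation}\label{eq:stat2}
a^*+\Phi^\top\nabla W(\Phi a^*+s)=0,
\end{equation}
which is the optimality condition of the strongly convex problem \eqref{eq:offset}.

For sharpness, take the Gaussian family, $L=D$ with $C_{DD}$ invertible, and $\ell_n(t)=e^{\kappa t}-\kappa y_nt$ with $\kappa>0$. Since $\Ex e^{\kappa X_n}=e^{\kappa^2v_n/2}$, the offsets $s_n=\kappa v_n/2>0$ satisfy \eqref{eq:stat2}. No other offsets do, because $\Phi$ is invertible and each $\ell_n'$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forward}]
Let $d=a^*-\widehat a$ and $\delta=\Phi d$, and take the offsets constructed above. By the mean value theorem, $g_n=w_n(\delta_n+s_n)$ for some $w_n\in[\alpha,\beta]$. Subtracting the optimality condition for $\widehat a$ from \eqref{eq:stat2} gives $d+\Phi^\top(g_n)_n=0$. Taking the inner product with $d$ gives $|d|^2+\sum_nw_n(\delta_n+s_n)\delta_n=0$, that is,
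\[
2|d|^2+\sum_nw_n\delta_n^2+\sum_nw_n(\delta_n+s_n)^2=\sum_nw_ns_n^2 .
\]
The claim follows from $g_n^2\le\beta w_n(\delta_n+s_n)^2$ and \eqref{eq:sbound}.
\end{proof}

\section{Proofs of Section~\ref{sec:iff}: When the Two Estimators Coincide}\label{sup:iff}

The operation $\sharp$ commutes with translations. So $\widehat a$ and $a^*$ minimise, respectively,
\begin{equation}\label{eq:two}
V(\Phi a-y)+\tfrac12|a|^2\qquad\text{and}\qquad V^\sharp(\Phi a-y)+\tfrac12|a|^2 .
\end{equation}
Both objectives are jointly continuous and $1$-strongly convex in $a$. Both minimisers are therefore continuous in $y$, and (i) is equivalent to (ii).

Suppose (iii) holds. Since $\ran\Phi=\ran C_{DL}$, we have
\begin{equation}\label{eq:quad}
V(z+\Phi a)=V(z)+a\cdot\Theta(z)+\tfrac12a^\top Aa
\end{equation}
with $\Theta$ affine and $A\succeq0$ constant. As $S\Theta=\Theta$, the same formula holds with $SV$ in place of $V$. In either family, the optimal law of $U$ is then Gaussian with precision $I+A$ and mean $-(I+A)^{-1}\Theta(-y)$. This mean equals $\widehat a$, so (ii) holds.

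From now on we assume (ii), and we use the notation of Lemma~\ref{lem:inner} with $W=V$.

\subsection*{The identity gives a fixed point equation}

\begin{lemma}\label{lem:fixed}
The function $c=V^\sharp-V$ is continuous, exponentially bounded and constant on each slice.
\end{lemma}

\begin{proof}
The first two properties follow from Lemma~\ref{lem:inner}(1). Fix $z$ and a subgradient $g$ of $V$ at $z$, and put $a=-\Phi^\top g$ and $y=\Phi a-z$. Then $a$ minimises the first objective in \eqref{eq:two}. By (ii) it minimises the second, so $\partial V^\sharp(z)=\Phi^\top g$.

Hence $\partial V=\partial V^\sharp$ wherever $\partial V$ exists, which is almost everywhere on each slice. Both functions are locally Lipschitz, so their difference is constant on each slice.
\end{proof}

In particular, $V$ is smooth on each slice. Define the Borel functions
\[
\Theta=\partial V,\qquad A=\partial^2V\succeq0,\qquad u=V^\sharp-SV\ge0 .
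\]
The functions $\Theta$ and $u$ are exponentially bounded, and
\begin{equation}\label{eq:gradpsi}
\nabla\psi_z(h)=S\Theta(z+\Phi h)+h .
\end{equation}
Let $\Pi$ be the Markov kernel given by $\Pi f(z)=\Ex f(z+\Phi h+\rho)$, where $h\sim q_z$ is independent of $\rho$.

\begin{lemma}\label{lem:mart}
For every $z$, with $h\sim q_z$, the following hold.
\begin{enumerate}
\item $\Pi\Theta=\Theta$ and $\Ex[\Theta(z+\Phi h+\rho)h^\top]=I-\Sigma(z)$.
\item $\Lambda(z)\preceq\Cov(\nabla\psi_z(h))$. In particular, $\Lambda$ is exponentially bounded.
\item $I+A\preceq\Lambda\preceq\Pi\Lambda$.
\item $\Pi u\le u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 is Lemma~\ref{lem:inner}(2) combined with \eqref{eq:gradpsi}. The same lemma gives
\[
0\preceq\Cov\big(\nabla\psi_z(h)-\Lambda(z)h\big)=\Cov(\nabla\psi_z(h))-\Lambda(z).
\]
The covariance of $\nabla\psi_z(h)$ is exponentially bounded in $z$ by \eqref{eq:gradpsi} and Lemma~\ref{lem:inner}(4). This proves statement 2.

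The first inequality in statement 3 is Lemma~\ref{lem:inner}(3). For the second, fix a unit vector $e$. By Tonelli's theorem, $e\cdot\nabla\psi_z$ is locally absolutely continuous on each line parallel to $e$, with derivative $1+e^\top SA(z+\Phi h)e$. The density $p$ of $q_z$ is locally Lipschitz with Gaussian decay. Integrating by parts along these lines gives
\[
1+e^\top\Pi A(z)e=\Ex\big[(e\cdot\nabla\psi_z(h))\,(-e\cdot\nabla\log p(h))\big].
\]
In the Gaussian family $-\nabla\log p(h)=\Lambda(z)h$, so the right side equals $e^\top\Lambda(z)e$ by Lemma~\ref{lem:inner}(2). In the free-form family $-\nabla\log p=\nabla\psi_z-\Ex\nabla\psi_z(h)$, so the right side is at least $e^\top\Lambda(z)e$ by statement 2. In both cases $\Lambda\preceq\Pi(I+A)\preceq\Pi\Lambda$.

For statement 4, use $q_z$ as a competitor at $z+r$. This gives
\[
V^\sharp(z+r)-V^\sharp(z)\le\Pi\big[V(\cdot+r)-V\big](z).
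\]
Averaging over $r\sim\calN(0,R)$ yields $SV^\sharp-V^\sharp\le\Pi(SV-V)$. The left side equals $Sc-u$. The right side equals $\Pi(c-u)=Sc-\Pi u$, because $c$ is constant on slices.
\end{proof}

We realise the chain with kernel $\Pi$ as follows. Draw independent vectors $\rho_1,\rho_2,\dots$ with law $\calN(0,R)$. Given this whole sequence and $h_1,\dots,h_k$, draw $h_{k+1}\sim q_{Z_k}$, where
\[
Z_k=Z_0+\Phi X_k+\varrho_k,\qquad X_k=\sum_{j\le k}h_j,\qquad\varrho_k=\sum_{j\le k}\rho_j .
\]
Let $\calF_k$ be generated by $(h_j,\rho_j)_{j\le k}$. Let $\calG_k$ be generated by $\calF_k$ and all the $\rho_j$.

Then $Z$ is Markov for $(\calF_k)$, and $X$ is a martingale for both filtrations. Lemma~\ref{lem:inner}(4) gives $\Ex[e^{\theta\cdot X_n}|\calG_0]\le e^{n|\theta|^2/2}$. So exponentially bounded functions of $Z_n$ have all moments, and each moment of $X_n/\sqrt n$ is bounded in $n$.

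Fix $z_0\in\R^N$ and put $\calA=z_0+\ran\Phi+\ran R$. A chain started in $\calA$ stays there. Below, $K$ denotes constants that depend only on $V,\Phi,R$ and $z_0$, and may change from line to line.

\subsection*{The precision is bounded}

\begin{lemma}\label{lem:growth}
For all $r\in\ran R$ and $a\in\R^M$,
\[
|\Theta(z_0+r+\Phi a)-\Theta(z_0+r)|\le K(1+|a|+|r|).
\]
\end{lemma}

\begin{proof}
Let $z$ lie in the slice through $z_0$. Gaussians maximise entropy for a given covariance, and $V\le SV$. Hence
\[
\tfrac12\big(\tr\Sigma(z)-M-\log\det\Sigma(z)\big)\le KL(q_z,\gamma)\le u(z)\le c(z_0).
\]
So $\Lambda$, and with it $A$, is bounded on this slice. Writing $\omega_t=G_tV-V\ge0$, we obtain
\begin{equation}\label{eq:om0}
\omega_t(z_0)\le Kt .
\end{equation}

We now transfer this bound to other slices. The function $c_n=\sum_{k<n}S^kc$ is constant on slices, so $G_tc_n=c_n$. Starting from $SV\le V+c\le G_1SV$, induction on $n$ gives
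\begin{equation}\label{eq:sandwich}
S^nV\le V+c_n\le G_nS^nV .
\end{equation}
For admissible $f$, the map $t\mapsto G_{t^2}f(z)$ is convex and nondecreasing on $[0,\infty)$. Hence $\omega_t$ is nondecreasing in $t$, and $G_{4n}f-f\le2(G_{4n}f-G_nf)$. Applying this to $f=S^nV$ and using \eqref{eq:sandwich},
\begin{equation}\label{eq:om1}
S^n\omega_{4n}\le2\big(G_{4n}S^nV-G_nS^nV\big)\le2\big(G_{4n}(V+c_n)-(V+c_n)\big)=2\omega_{4n}.
\end{equation}
In the other direction, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:om2}
\omega_n=G_n(V+c_n)-(V+c_n)\le G_{2n}S^nV-S^nV=S^n\omega_{2n}.
\end{equation}

Write $r=R^{1/2}w$ with $|w|\le K|r|$. Put $z=z_0+r$ and $n=\lceil1+|a|^2+|w|^2\rceil$. The density of $\calN(w,nI)$ is at most $2^{N/2}e^{1/2}$ times that of $\calN(0,2nI)$. With \eqref{eq:om2}, \eqref{eq:om1} and \eqref{eq:om0}, this gives
\[
\omega_n(z)\le S^n\omega_{8n}(z)\le KS^{2n}\omega_{8n}(z_0)\le K\omega_{8n}(z_0)\le Kn .
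\]

The function $f(x)=V(z+\Phi x)-V(z)-x\cdot\Theta(z)$ is convex and nonnegative, and $\Ex f(\sqrt n\xi)=\omega_n(z)$. For $|x|\le2\sqrt n$, the value $f(x)$ is at most the average of $f$ over the ball of radius $\sqrt n$ about $x$. That average is at most $K\Ex f(\sqrt n\xi)\le Kn$. Convexity then gives $|\nabla f(x)|\le K\sqrt n$ for $|x|\le\sqrt n$. Take $x=a$.
\end{proof}

\begin{lemma}\label{lem:bounded}
On $\calA$ we have $I\preceq I+A\preceq\Lambda\preceq KI$.
\end{lemma}

\begin{proof}
Only the last inequality is new. Start the chain at $z=z_0+r+\Phi a$ with $r\in\ran R$. By Lemma~\ref{lem:mart}(1), $B_n=\Theta(Z_n)+X_n$ is an $(\calF_n)$-martingale. Put
\[
\eta_{k+1}=\nabla\psi_{Z_k}(h_{k+1})-\Theta(Z_k)=\Ex[B_{k+1}-B_k\,|\,\calF_k,h_{k+1}],\qquad J_n=\sum_{k\le n}\eta_k .
\]
Then $J$ is a martingale for both filtrations. By orthogonality of martingale increments,
\[
\Ex[B_n\cdot J_n]=\sum_{k\le n}\Ex|\eta_k|^2=\Ex|J_n|^2 .
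\]
The vector $\Theta(z_0+r+\varrho_n)$ is $\calG_0$-measurable, so it is orthogonal to $J_n$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:growth} give
\[
\Ex|J_n|^2\le\Ex\big|B_n-\Theta(z_0+r+\varrho_n)\big|^2\le K(n+|a|^2+|r|^2).
\]
On the other hand, statements 2 and 3 of Lemma~\ref{lem:mart} give
\[
\Ex|J_n|^2\ge\sum_{k<n}\Ex\tr\Lambda(Z_k)\ge n\tr\Lambda(z).
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection*{The limiting precision is deterministic}

From any starting point in $\calA$ and for any vector $e$, the process $e^\top\Lambda(Z_k)e$ is a bounded submartingale. So $\Lambda(Z_k)$ converges almost surely to a random matrix $\Lambda_\infty$. Call a matrix $\Gamma$ \emph{attainable} if it lies in the support of the law of $\Lambda_\infty$ for some starting point in $\calA$.

Every attainable $\Gamma$ satisfies $I\preceq\Gamma\preceq KI$. The vector $\zeta_\Gamma=\Phi\Gamma^{-1/2}\xi+\rho$ is a nondegenerate Gaussian on the subspace $\ran\Phi+\ran R$.

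\begin{lemma}\label{lem:average}
If $\Gamma$ is attainable, then $\Ex A(z_0+\sqrt n\,\zeta_\Gamma)\to\Gamma-I$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\delta>0$, and put $d(z)=\Ex_z\|\Lambda_\infty^{-1}-\Gamma^{-1}\|$, where the subscript gives the starting point. By the Markov property and martingale convergence, $d(Z_k)\to\|\Lambda_\infty^{-1}-\Gamma^{-1}\|$ almost surely. For a suitable starting point, this limit is below $\delta$ with positive probability. Hence some $z\in\calA$ has $d(z)<\delta$. Start the chain at this $z$. Then
\[
\delta_n:=\frac1n\sum_{k<n}\Ex\|\Sigma(Z_k)-\Gamma^{-1}\|\longrightarrow d(z)<\delta .
\]

Define the $\calG_0$-measurable random functions
\[
g_n(x)=\frac{\Theta(z+\varrho_n+\sqrt n\,\Phi x)-\Theta(z+\varrho_n)}{\sqrt n},\qquad f_n(x)=g_n(x)x^\top .
\]
We have $g_n(0)=0$, and $g_n$ is $K$-Lipschitz by Lemma~\ref{lem:bounded}.

Both $\Theta(Z_k)$ and $X_k$ are $(\calF_k)$-martingales, so Lemma~\ref{lem:mart}(1) gives
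\[
\Ex[\Theta(Z_n)X_n^\top]=\sum_{k<n}\Ex[I-\Sigma(Z_k)].
\]
Also $\Ex[\Theta(z+\varrho_n)X_n^\top]=0$, because $\Ex[X_n|\calG_0]=0$. Therefore
\begin{equation}\label{eq:chainside}
\big\|\Ex f_n(X_n/\sqrt n)-(I-\Gamma^{-1})\big\|\le\delta_n .
\end{equation}
Since $\varrho_n$ has the law of $\sqrt n\rho$, Gaussian integration by parts gives
\begin{equation}\label{eq:gaussside}
\Ex f_n(\Gamma^{-1/2}\xi)=\Ex A(z+\sqrt n\,\zeta_\Gamma)\,\Gamma^{-1}.
\end{equation}

We compare the two expectations of $f_n$ by Lindeberg's replacement method. Fix $\varepsilon\in(0,1)$. Cut $f_n$ off smoothly between the radii $1/\varepsilon$ and $2/\varepsilon$, and mollify at scale $\varepsilon$. The resulting function $f_{n,\varepsilon}$ satisfies
\[
\|f_n(x)-f_{n,\varepsilon}(x)\|\le K\varepsilon(1+|x|^3).
\]
Its derivatives up to order three are bounded by a deterministic constant $K_\varepsilon$ that does not depend on $n$ or $z$.

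In $f_{n,\varepsilon}(X_n/\sqrt n)$, replace $h_n,h_{n-1},\dots,h_1$ in turn by independent $\calN(0,\Gamma^{-1})$ vectors. When replacing $h_k$, condition on $\calG_{k-1}$ and on the Gaussian vectors already inserted, and expand to second order. The linear terms have mean zero. The means of the quadratic terms differ by at most $K_\varepsilon\|\Sigma(Z_{k-1})-\Gamma^{-1}\|/n$, and the remainders contribute at most $K_\varepsilon n^{-3/2}$. Summing over $k$ and adding the approximation errors,
\[
\big\|\Ex f_n(X_n/\sqrt n)-\Ex f_n(\Gamma^{-1/2}\xi)\big\|\le K\varepsilon+K_\varepsilon(\delta_n+n^{-1/2}).
\]
Together with \eqref{eq:chainside} and \eqref{eq:gaussside}, and after enlarging the constants, this gives
\[
\limsup_{n\to\infty}\big\|\Ex A(z+\sqrt n\,\zeta_\Gamma)-(\Gamma-I)\big\|\le K\varepsilon+K_\varepsilon\delta .
\]

The total variation distance between the laws of $z+\sqrt n\zeta_\Gamma$ and $z_0+\sqrt n\zeta_\Gamma$ tends to zero, and $A$ is bounded on $\calA$. So the last bound also holds with $z_0$ in place of $z$. Let $\delta\to0$ and then $\varepsilon\to0$.
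\end{proof}

\begin{lemma}\label{lem:limit}
There is a deterministic matrix $\Lambda_*$ such that $\Lambda\preceq\Lambda_*$ on $\calA$, and $\Lambda(Z_k)\to\Lambda_*$ almost surely from every starting point in $\calA$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and let $\lambda_e=\sup_\calA e^\top\Lambda e$. By Lemma~\ref{lem:bounded}, the function $b=\lambda_e-1-e^\top Ae$ is nonnegative and bounded on $\calA$. By Lemma~\ref{lem:average}, every attainable $\Gamma$ satisfies
\begin{equation}\label{eq:deficit}
\Ex\,b(z_0+\sqrt n\,\zeta_\Gamma)\to\lambda_e-e^\top\Gamma e .
\end{equation}

Given $\delta>0$, start the chain at a point where $e^\top\Lambda e>\lambda_e-\delta$. The submartingale property gives $\Ex[e^\top\Lambda_\infty e]>\lambda_e-\delta$. So some attainable $\Gamma'$ has $e^\top\Gamma'e>\lambda_e-\delta$.

Now let $\Gamma$ be any attainable matrix. On the ball of radius $\tau$ in $\ran\Phi+\ran R$, the density of $\zeta_\Gamma$ is at most $K_\tau$ times that of $\zeta_{\Gamma'}$. The constant $K_\tau$ does not depend on $\Gamma$ or $\Gamma'$, since both lie between $I$ and $KI$. Applying \eqref{eq:deficit} to both matrices and using $b\ge0$,
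\[
0\le\lambda_e-e^\top\Gamma e\le K_\tau\delta+K\,\mathbb P(|\zeta_\Gamma|>\tau).
\]
Let $\delta\to0$ and then $\tau\to\infty$. We obtain $e^\top\Gamma e=\lambda_e$ for every unit vector $e$. So there is exactly one attainable matrix, and it dominates $\Lambda$ on $\calA$.
\end{proof}

\subsection*{The potential is quadratic along the features}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:iff}]
On $\calA$ we have $I+A\preceq\Lambda\preceq\Lambda_*$. So for $z\in\calA$ the function
\[
\chi_z(h)=\tfrac12h^\top\Lambda_*h-\psi_z(h)
\]
is an average over $\rho$ of convex functions, and is convex. Put $\gamma_*=\calN(0,\Lambda_*^{-1})$ and $u_*=\frac12\log\det\Lambda_*$. Rewriting \eqref{eq:free} gives
\begin{equation}\label{eq:final}
u(z)=u_*+\min_q\Big\{KL(q,\gamma_*)-\big(\Ex_q\chi_z-\chi_z(0)\big)\Big\},
\end{equation}
where the minimum is attained at $q_z$.

For $h\sim q_z$, convexity and Lemma~\ref{lem:inner}(2) give
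\[
\Ex\chi_z(h)-\chi_z(0)\le\Ex[h\cdot\nabla\chi_z(h)]=\tr(\Lambda_*\Sigma(z))-M .
\]
Hence $u\ge u_*+M-\tr(\Lambda_*\Sigma)$ on $\calA$. By Lemma~\ref{lem:mart}(4), Lemma~\ref{lem:limit} and bounded convergence,
\[
u(z)\ge\Ex_zu(Z_k)\ge u_*+M-\Ex_z\tr\big(\Lambda_*\Sigma(Z_k)\big)\longrightarrow u_* .
\]
On the other hand, taking $q=\gamma_*$ in \eqref{eq:final} and using Jensen's inequality,
\[
u(z)\le u_*-\big(\Ex_{\gamma_*}\chi_z-\chi_z(0)\big)\le u_* .
\]
So $u=u_*$ on $\calA$, and equality holds in Jensen's inequality. Since $\gamma_*$ has full support, $\chi_z$ is affine. Thus $SV$ is a polynomial of degree at most two on the slice through $z_0$, and so is $V=SV+u-c$.

The point $z_0$ was arbitrary, so \eqref{eq:quad} holds for all $z$ and $a$ with $A(z)$ in place of $A$. It remains to show that $A$ is constant and $\Theta$ is affine.

Given $z,z'\in\R^N$ and $\varepsilon\in(0,1)$, choose $z''$ with $z=(1-\varepsilon)z'+\varepsilon z''$. By convexity,
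\[
V(z+t\Phi a)\le(1-\varepsilon)V\Big(z'+\frac{t\Phi a}{1-\varepsilon}\Big)+\varepsilon V(z'').
\]
Dividing by $t^2$ and letting $t\to\infty$ gives $A(z)\preceq A(z')/(1-\varepsilon)$. Letting $\varepsilon\to0$ and exchanging $z$ and $z'$ shows that $A$ is constant. Finally,
\[
a\cdot\Theta(z)=\lim_{t\to\infty}t^{-1}\Big(V(z+t\Phi a)-\tfrac12t^2a^\top Aa\Big)
\]
is a limit of convex functions of $z$, so it is convex. The same holds for $-a$, so $a\cdot\Theta$ is affine. This is (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For the first statement, write $V(z)=\sum_nV_n(z_n)$ with each $V_n$ convex. Suppose (iii) holds and $C_{LD_n}\ne0$, and choose $w\in\ran C_{DL}$ with $w_n\ne0$. A sum of convex functions of one variable is differentiable only if each summand is. So the derivative of $V$ in the direction $w$ is $\sum_{j:w_j\ne0}w_jV_j'(z_j)$. It is affine in $z_n$, so $V_n'$ is affine. Since $e^{-V_n}$ is integrable, $\epsilon_n$ is Gaussian. Conversely, every $w\in\ran C_{DL}$ vanishes at the indices with $C_{LD_n}=0$, so Gaussian noise at the other indices gives (iii).

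For the second statement, take $L=D$ and the free-form family. The posterior belongs to this family, so it equals $Q^*$. The orthogonal projection of $H$ onto $\calM$ preserves $Df$ and does not increase the norm, so $\widehat f$ is the minimiser over all of $H$. Since $\ran C_{DL}=\R^N$, condition (iii) says that $V$ is a quadratic polynomial, that is, that $\epsilon$ is Gaussian.
\end{proof}

\end{document}
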